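\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,geometry,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Rank-Based Optimization with $T$ Generations:\\ Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search and evolution strategies evaluate a batch of points and summarize it by its best point or by a weighted average. We determine how much can be extracted from the ranking of the points. For nonconvex functions on $\bR^d$ with smoothness $s>2$ at a nondegenerate minimizer, the minimax error of rank-based algorithms with $T$ generations of $n$ points is of exact order $n^{-a_T}$, for every fixed $T$. Here $a_0=0$, $a_{t+1}=\min\{a_t+2,\ \beta(da_t+1)\}$ and $\beta=2(s-1)/(2d+s-2)$.

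The rate is attained by Gaussian sampling followed by fitting a convex polynomial to the top of the ranking. This step needs neither the function values nor the sampling density, and it adapts to the smoothness. On $C^4$ functions it turns a single random search into an estimate with error $n^{-3/(d+1)}$, against $n^{-2/(d+2)}$ for the known averaging schemes. After $O(\log d)$ generations, each further generation divides the error by a factor of order $n^2$. Weighted recombination of isotropic Gaussian samples gains at most $\sqrt n$ when $d\ge4$.
\end{abstract}

\section{Introduction}

The problem studied here is to locate the global minimizer $x^*$ of a possibly nonconvex function $f:\bR^d\to\bR$ from evaluations made in a few large batches, called generations. With a single generation of i.i.d.\ points $X^1,\dots,X^n\sim q$, the best point is at distance of order $n^{-1/d}$ from $x^*$. Dragomir, Portier and Priser \cite{DPP} showed that the same evaluations can be put to better use. Their LISO estimator
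\begin{equation}\label{eq:liso}
\frac{\sum_i w^iX^i}{\sum_i w^i},\qquad w^i=\frac{e^{-\alpha f(X^i)}}{q(X^i)},
\end{equation}
has error $O(n^{-2/(d+2)})$ on $C^4$ functions. They propose these weights as a substitute for the rank-based weights of evolution strategies such as CMA-ES \cite{Han}, and they ask for sharp guarantees for adaptive methods of this kind. Their own adaptive bound does not improve on the static one.

This raises three questions. Is it the use of ranks that limits an evolution strategy, or the use of averages? What is the best accuracy that a ranked sample allows? What is gained by each additional generation?

\paragraph{Contributions.} For a smoothness index $s>2$, define
\begin{equation}\label{eq:exponents}
\beta=\frac{2(s-1)}{2d+s-2},\qquad a_0=0,\qquad a_{t+1}=\min\{a_t+2,\ \beta(da_t+1)\}.
\end{equation}
We prove that, for all $d$, $s$ and $T$, the minimax error of rank-based algorithms with $T$ generations of size $n$ is of order $n^{-a_T}$, with no logarithmic gap (Theorem~\ref{th:main}). The lower bound allows arbitrary designs, randomization and comparisons across generations.

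The upper bound comes from a replacement for \eqref{eq:liso}, which we call rank fitting. For $s=4$ and $T=1$, its mean squared error is $O(n^{-6/(d+1)})$, while the guarantee for LISO is $O(n^{-4/(d+2)})$. It is unchanged when $f$ is composed with a strictly increasing map. An iterated version with no step-size parameter attains all the exponents $a_T$ up to logarithmic factors.

For example, let $d=10$ and $s=4$. The best point has exponent $0.1$, and the exponent proved for LISO is about $0.17$. The optimal exponents for one to four generations are about $0.27$, $1.02$, $3.02$ and $5.02$. We also show that weighted recombination of isotropic Gaussian samples gains at most $1/2$ in the exponent in one generation, even if it uses the values of $f$ (Proposition~\ref{prop:avg}). The bottleneck is therefore the averaging.

\paragraph{Key idea: near ties.} The $k$ best points of a random search lie within distance $r\approx(k/n)^{1/d}$ of $x^*$, and their average fluctuates at scale $r/\sqrt k$. But they form about $k^2$ pairs. As in the birthday paradox, some pairs have values that agree to relative precision $k^{-2}$, although the two points are far apart. A model that orders these pairs correctly must have its minimizer within $r/k^2$ of $x^*$. A polynomial model is accurate to relative precision $r^{s-2}$, and the balance $k^{-2}=r^{s-2}$ gives the error $n^{-\beta}$.

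This balance does not have to be known. A polynomial that explains a long initial segment of the ranking also explains every shorter one, so it suffices to take the longest segment that can be explained.

\paragraph{Related work.} Meunier, Legheraba, Chevaleyre and Teytaud \cite{MLCT} average the best points of a random search. When $f$ is quadratic up to $O(\norm{x-x^*}^s)$, they obtain the exponent $(s-1)/(d+2(s-2))$ and leave its optimality open. On generic smooth functions this gives $2/(d+2)$, as for LISO. Our exponent $\beta=(s-1)/(d+(s-2)/2)$ is larger for every $s>2$, and our hard instances are of the type they consider. When the exact values of $f$ are available, classical local interpolation \cite{Wen} gives the exponent $(s-1)/d$. That approach is not invariant under increasing transformations of $f$.

Lower bounds for comparison-based evolution strategies go back to Teytaud and Gelly \cite{TG} and Fournier and Teytaud \cite{FT}. The latter count the cells of a hyperplane arrangement to show that a generation gains at most a power of $n$ on the sphere function. Closest to our near-tie argument is the work of Pan, Xia and Chan \cite{PXC}. They recover the direction of a nearly linear function to accuracy $\varepsilon$ from one ranked batch of $\widetilde O(d+\sqrt{d/\varepsilon})$ points, and they prove a lower bound that matches up to logarithms. This is the linear case of the $k^{-2}$ phenomenon used here. Sequential comparison complexity is studied in \cite{JNR,SX}.

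Fitting a surrogate to ranks is an established idea \cite{LSS,MV}, and polynomial ranking rules appear in \cite{MV}. Our choice of the longest segment is in the spirit of Lepski's method \cite{Lep}. Sampling at geometrically spaced scales is used in \cite{Gol}, and nested perturbations are used in lower bounds for noisy batched optimization \cite{DRY}.

\section{Algorithms}

Sort the sample as $X^{(1)},\dots,X^{(n)}$ by increasing value of $f$, breaking ties by index. Let $K_k$ be the convex hull of the first $k$ points. Fix a degree $m\ge2$, and set $\ell=\lceil\exp\sqrt{\log n}\,\rceil$. For $\ell\le k\le n$, a polynomial $p$ of degree at most $m$ is \emph{$k$-consistent} if
\begin{align}
\nabla^2p(x)&\preceq2\nabla^2p(y)&&\text{for all }x,y\in K_k,\label{eq:C1}\\
p(X^{(i)})-p(X^{(i')})&<j^{-2}\bigl[p(X^{(j)})-p(X^{(1)})\bigr]&&\text{for all }i\le i'\le j,\ \ \ell\le j\le k.\label{eq:C2}
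\end{align}
Condition \eqref{eq:C2} says that $p$ reproduces the order of the $j$ best points up to relative error $j^{-2}$. Taking $i=i'$ shows that $p$ is not constant. Taking $x=y$ in \eqref{eq:C1} shows that $p$ is convex on $K_k$. A $k$-consistent polynomial is also $k'$-consistent for all $\ell\le k'\le k$.

\begin{algorithm}[H]
\caption{Rank Fitting Optimization (RFO)}\label{algo:basic}
\begin{algorithmic}
\STATE \textbf{Input:} sample size $n$, density $q$, degree $m$
\STATE Draw $X^1,\dots,X^n$ independently from $q$ and rank them
\STATE Find the largest $\hat k$ for which a $\hat k$-consistent polynomial exists, and pick one such $p$
\STATE \textbf{Output:} a minimizer $\hat x$ of $p$ on $K_{\hat k}$ (or $X^{(1)}$ if there is no such $\hat k$)
\end{algorithmic}
\end{algorithm}

The results below hold for every measurable choice of $p$ and $\hat x$. Such a choice exists because the conditions are semialgebraic.

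The adaptive variant centers each generation at the previous output. We consider two sampling rules:
\begin{align}
q_t&=\mathcal N(x_{t-1},\sigma_{t-1}^2I_d),\label{eq:G}\\
q_t&=\frac1{J_t+1}\sum_{j=0}^{J_t}\mathcal N(x_{t-1},4^{-j}I_d),\qquad J_t=\lceil2t\log_2n\rceil.\label{eq:M}
\end{align}
The first uses a step-size schedule $(\sigma_t)$. The second has no parameter.

\begin{algorithm}[H]
\caption{Adaptive RFO}\label{algo:adaptive}
\begin{algorithmic}
\STATE \textbf{Input:} $n$, $T$, $m$, and the rule \eqref{eq:G} or \eqref{eq:M}
\STATE Set $x_0=0$
\FOR{$t=1,\dots,T$}
\STATE Let $x_t$ be the output of Algorithm~\ref{algo:basic} with input $(n,q_t,m)$
\ENDFOR
\STATE \textbf{Output:} $x_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} A generation costs $n$ parallel evaluations. The conditions \eqref{eq:C1}--\eqref{eq:C2} are convex in the $\binom{d+m}{m}$ coefficients of $p$, and $\hat k$ can be found by bisection. For $m\le3$, which covers $s\le4$, the Hessian of $p$ is affine, so \eqref{eq:C1} need only be checked at sample points. Each test is then a semidefinite feasibility problem of size polynomial in $n$ and $d$. The final minimization is convex for every $m$.

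\section{Theoretical analysis}

\subsection{Statement of main result}

Fix $d\ge1$, $s>2$ and $\mu,L>0$. We write $B(x,r)$ for closed Euclidean balls, and $B=B(0,1)$.

\begin{assumption}\label{hyp:f}
The function $f$ is Borel. There are a point $x^*\in B$ and a polynomial $P$, whose monomials have degree between $2$ and $\lceil s\rceil-1$ and coefficients in $[-L,L]$, such that
\begin{align*}
f(x^*+h)-f(x^*)&\ge\mu\min(\norm h^2,1)&&\text{for all }h\in\bR^d,\\
|f(x^*+h)-f(x^*)-P(h)|&\le L\norm h^s&&\text{for all }h\in B.
\end{align*}
\end{assumption}

Smoothness is required at $x^*$ only, and $x^*\in B$ is a normalization. A $C^4$ function with a well-separated minimum and a positive definite Hessian there satisfies the assumption with $s=4$. This includes the setting of \cite{DPP} with a Gaussian proposal.

A \emph{rank-based algorithm with $T$ generations of size $n$} chooses $n$ points of $\bR^d$ in each generation, as a measurable function of a random seed and of the earlier answers. It is then told the sign of $f(x)-f(y)$ for all points $x,y$ chosen so far. After $T$ generations it outputs any point $\hat x$. The minimax error $\varepsilon(n,T)$ is the infimum of those $\varepsilon$ for which some such algorithm achieves $\bP(\norm{\hat x-x^*}\le\varepsilon)\ge1/2$ for every $f$ satisfying Assumption~\ref{hyp:f}.

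\begin{theorem}\label{th:main}
Let $\mu\le1/2$, $L\ge1$ and $T\ge1$. There are $c,C>0$, depending only on $d,s,\mu,L,T$, such that for all large $n$,
\[
c\,n^{-a_T}\le\varepsilon(n,T)\le C\,n^{-a_T}.
\]
\end{theorem}

This follows from Theorem~\ref{th:adaptive}(i), with $\tau=\log(4T)$, and Theorem~\ref{th:lower}. Both are expressed through the map
\[
\Psi_n(\rho)=\max\bigl\{\rho/n^2,\ (\rho^d/n)^\beta\bigr\},
\]
which is the error left by one generation that starts from error $\rho$. This map is increasing, and
\begin{equation}\label{eq:psi}
\Psi_n(n^{-a_t})=n^{-a_{t+1}},\qquad
\min(\lambda,\lambda^{d\beta})\le\frac{\Psi_n(\lambda\rho)}{\Psi_n(\rho)}\le\max(\lambda,\lambda^{d\beta})\quad(\lambda>0).
\end{equation}

Since $1/d<\beta<2$, we have $a_1=\beta$, and $(a_t)$ is strictly increasing. The minimum in \eqref{eq:exponents} equals $a_t+2$ exactly when $a_t\ge2/(s-2)$. There are thus two phases. In the first, which lasts $O(\log d)$ generations for fixed $s$, the exponent grows geometrically. In the second it grows by $2$ per generation, whatever $d$ and $s$.

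\subsection{Near ties}

The following lemma is the source of the exponent $2$. It states that a polynomial which orders random points by their norm is almost radial. For a polynomial $W$, let $\norm W_\infty$ be its supremum norm on $B$, and let $W^\circ$ be its average over the orthogonal group.

\begin{lemma}\label{lem:ties}
For each $D\ge1$ there is $C_D\ge1$, depending only on $d$ and $D$, with the following property. Let $U^1,\dots,U^n$ be i.i.d., with a law that is at least $\lambda/n$ times Lebesgue measure on $B$. Let $0<\Delta\le\min(1/C_D,1/\lambda)$. Then, with probability at least
\[
1-C_De^{-\lambda^2\Delta/C_D}-e^{-n/6},
\]
the following holds for all polynomials $W$ of degree at most $D$ and all $\delta\ge0$. If
\[
W(U^i)\le W(U^j)+\delta\quad\text{whenever}\quad\norm{U^i}^2+\Delta\le\norm{U^j}^2\le1,
\]
then $\norm{W-W^\circ}_\infty\le C_D(\delta+\Delta\norm W_\infty)$.
\end{lemma}

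The proof is in Appendix~\ref{app:ties}.

\subsection{Analysis of the basic RFO scheme}

The sampling density must cover a neighborhood of $x^*$ at some scale $\rho$. No regularity is needed.

\begin{assumption}\label{hyp:q}
For some $\rho\in(0,1]$ and $\kappa\in(0,1/2]$, we have $q\ge\kappa\rho^{-d}$ on $B(x^*,\rho)$, and $\int_{B(x^*,r)}q\le\kappa^{-1}(r/\rho)^d$ for all $r>0$.
\end{assumption}

\begin{theorem}\label{th:basic}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:q} hold with $s\le m+1$. There are $C_0$ and $n_0$, depending only on $d,s,m,\mu,L$, such that for $n\ge n_0$, $\kappa\ge(\log n)^{-2}$ and $1\le\tau\le\sqrt\ell$, the output of Algorithm~\ref{algo:basic} satisfies
\[
\bP\bigl(\norm{\hat x-x^*}>\kappa^{-C_0}\,\tau\,\Psi_n(\rho)\bigr)\le e^{-\tau}.
\]
\end{theorem}

The algorithm uses none of $s,\mu,L,\rho,\kappa$. The theorem, proved in Appendix~\ref{app:basic}, gives the following bound in the metric of \cite{DPP}.

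\begin{coro}\label{cor:mse}
Let Assumption~\ref{hyp:f} hold with $s\le m+1$. Let $q$ have a finite fourth moment, and be bounded above and away from zero near $x^*$. Then
\[
\bE\norm{\hat x-x^*}^2=O(n^{-2\beta}).
\]
For $s=4$ and $m=3$, this is $O(n^{-6/(d+1)})$.
\end{coro}

\begin{proof}
Assumption~\ref{hyp:q} holds with fixed $\rho$ and $\kappa$, and $\Psi_n(\rho)\le n^{-\beta}$. Put $Z=\kappa^{C_0}n^\beta\norm{\hat x-x^*}$. By Theorem~\ref{th:basic}, $\bE\min(Z^2,\ell)$ is bounded. Since $\hat x$ lies in the convex hull of the sample, the Cauchy--Schwarz inequality gives
\[
\bE\bigl[\norm{\hat x-x^*}^2\,\mathbf 1_{Z>\sqrt\ell}\bigr]\le\bigl(n\,\bE\norm{X^1-x^*}^4\bigr)^{1/2}e^{-\sqrt\ell/2}.
\]
The right side decays faster than any power of $n$.
\end{proof}

\paragraph{Proof ideas.} Let $k$ be the balanced segment length described in the introduction. We first show that the Taylor polynomial of $f$ is $k$-consistent. Hence $\hat k\ge k$, and the selected polynomial $p$ is $k$-consistent too. A polynomial change of variables then turns the level sets of $f$ into spheres, up to relative error $k^{-2}$. In these variables Lemma~\ref{lem:ties} shows that $p$ is almost radial, so its gradient at $x^*$ is small. Finally, \eqref{eq:C1} rules out flat radial functions such as $\norm x^4$, and a small gradient implies a nearby minimizer.

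\subsection{Analysis of adaptive RFO}

Theorem~\ref{th:basic} is uniform in $\rho$, so it can be iterated. The proof of the next result is in Appendix~\ref{app:adaptive}.

\begin{theorem}\label{th:adaptive}
Let Assumption~\ref{hyp:f} hold with $s\le m+1$.
\begin{enumerate}
\item[(i)] There are $C_*$ and $n_0$, depending only on $d,s,m,\mu,L$, such that the following holds for $n\ge n_0$ and $1\le\tau\le\sqrt\ell$. Use the rule \eqref{eq:G} with $\sigma_0=1$ and $\sigma_t=C_*\tau\Psi_n(\sigma_{t-1})$. Then, for every $T$,
\[
\bP(\norm{x_T-x^*}\le\sigma_T)\ge1-Te^{-\tau}.
\]
For fixed $T$ and $\tau$, we have $\sigma_T=O(n^{-a_T})$.
\item[(ii)] Use the rule \eqref{eq:M}. For every $T$ there are $C$ and $n_0$, depending only on $d,s,m,\mu,L,T$, such that for $n\ge n_0$,
\[
\bP\bigl(\norm{x_T-x^*}\le(\log n)^Cn^{-a_T}\bigr)\ge1-T/n.
\]
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

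Algorithm~\ref{algo:adaptive} samples i.i.d.\ points and discards old generations. The next theorem, proved in Appendix~\ref{app:lower}, shows that for fixed $T$ these restrictions cost only a constant factor. It also shows that convexity of $f$ would not improve the rate.

\begin{theorem}\label{th:lower}
For every $T$ there are $c>0$ and $n_0$, depending only on $d,s,T$, such that the following holds for $n\ge n_0$. For every rank-based algorithm with $T$ generations of size $n$, there is a $C^\infty$, strongly convex function $f$, satisfying Assumption~\ref{hyp:f} with $\mu=1/2$, $L=1$ and $P(h)=\norm h^2$, such that
\[
\bP\bigl(\norm{\hat x-x^*}\le c\,n^{-a_T}\bigr)\le3/8.
\]
\end{theorem}

Averaging meets a barrier much sooner. The following elementary bound, proved in Appendix~\ref{app:avg}, is a finite-dimensional relative of Arnold's analysis of optimal recombination weights \cite{Arn}. It covers \eqref{eq:liso} and every rank-based weighting, with any signs and any learning rate.

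\begin{prop}\label{prop:avg}
Let $d\ge4$, $f(x)=\norm{x-x^*}^2$ and $q=\mathcal N(x_0,\sigma^2I_d)$. Let $\hat x=x_0+\sum_iw^i(X^i-x_0)$, where the real weights are arbitrary measurable functions of $(f(X^j),q(X^j))_{j\le n}$. Then
\[
\bE\norm{\hat x-x^*}^2\ge\frac{d-3}{n+d-3}\,\norm{x_0-x^*}^2.
\]
\end{prop}

\section{Discussion}

A ranked sample contains much more information than a weighted average extracts. For $C^4$ functions and one generation, the optimal exponent $3/(d+1)$ for ranks is close to the exponent $3/d$ that interpolation obtains from exact values. In the second phase, a generation of rank fitting gains four times as many digits as the best weighted recombination, as $n\to\infty$.

The results concern large populations in fixed dimension. We have not tracked the dependence of the constants on $d$, and we have not tested the method numerically. The argument needs exact comparisons, since noise would scramble the near ties, and it needs an isolated minimizer. We do not know whether the logarithmic loss in Theorem~\ref{th:adaptive}(ii) is necessary when $s$ is unknown and $T\ge2$. For $T=1$ it is not, by Corollary~\ref{cor:mse}.

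\appendix

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

In this section, $c$ and $C$ are positive constants depending only on $d$ and $D$.

Let $V$ be the space of polynomials $h$ of degree at most $D$ with $h^\circ=0$. A polynomial that is orthogonally invariant on an open annulus is invariant everywhere. So for each nonzero $h\in V$ there are $t\in(1/2,1)$ and unit vectors $\omega,\omega'$ with $h(t\omega)>h(t\omega')$. This inequality persists, with a margin, when $h$ and the two points are slightly perturbed.

By compactness of the unit sphere of $V$, there is a finite list of triples $(I,S,S')$ with the following property. Each $I\subset(1/2,1)$ is an open interval, each $S$ and $S'$ is a nonempty open subset of the unit sphere, and every $h\in V$ has a triple in the list for which
\begin{equation}\label{eq:sep}
h(u)-h(u')\ge c\norm h_\infty\qquad\text{for all }u\in I\cdot S,\ u'\in I\cdot S'.
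\end{equation}
Here $I\cdot S=\{t\omega:t\in I,\ \omega\in S\}$.

Fix a triple. For $\Delta$ small, $I$ contains at least $c/\Delta$ disjoint blocks of length $3\Delta$. To a block with first third $J$ and last third $J'$, attach the two cells $J\cdot S$ and $J'\cdot S'$. All these cells are disjoint, and each has volume at least $c\Delta$.

Extend $(U^i)$ to an infinite i.i.d.\ sequence, and let $N$ be an independent Poisson variable of mean $n/2$. The numbers of points among $U^1,\dots,U^N$ in the cells are independent Poisson variables with means at least $c\lambda\Delta$. Since $\lambda\Delta\le1$, each cell is occupied with probability at least $c\lambda\Delta$. The probability that no block has both cells occupied is therefore at most
\[
(1-c\lambda^2\Delta^2)^{c/\Delta}\le e^{-c\lambda^2\Delta}.
\]
Also, $\bP(N>n)\le e^{-n/6}$. By a union bound, with the stated probability every triple has indices $i,j\le n$ with
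\[
U^i\in I\cdot S,\qquad U^j\in I\cdot S',\qquad\Delta\le\norm{U^j}-\norm{U^i}\le3\Delta.
\]

On this event, let $W$ and $\delta$ satisfy the hypothesis. Put $h=W-W^\circ$, and take the pair $(i,j)$ of the triple given by \eqref{eq:sep}. As $\norm{U^i}+\norm{U^j}\ge1$, we have $\norm{U^i}^2+\Delta\le\norm{U^j}^2\le1$. Hence $W(U^i)-W(U^j)\le\delta$. The polynomial $W^\circ$ is radial, and it is $C\norm W_\infty$-Lipschitz on $B$. Therefore
\[
c\norm h_\infty\le h(U^i)-h(U^j)\le\delta+|W^\circ(U^i)-W^\circ(U^j)|\le\delta+C\Delta\norm W_\infty,
\]
which proves the lemma.\qed

\section{Proof of Theorem~\ref{th:basic}}\label{app:basic}

In this section, $c\le1$ and $C\ge1$ denote quantities between $\kappa^{C'}$ and $\kappa^{-C'}$, where $C'$ depends only on $d,s,m,\mu,L$ and may change from line to line. Ordinary constants are of this form, because $\kappa\le1/2$. Since $\kappa\ge(\log n)^{-2}$, every such $C$ is at most a fixed power of $\log n$. It is therefore negligible compared with any positive power of $\ell$ or $n$. We take $n$ large throughout.

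We may assume $x^*=0$ and $f(0)=0$. The quadratic part of $P$ is $h^\top Hh$ with $\mu I_d\preceq H\preceq dLI_d$. The conditions \eqref{eq:C1}--\eqref{eq:C2} are invariant under linear changes of variables, so we use $H^{1/2}x$ as the variable. Then $P(x)=\norm x^2+O(\norm x^3)$ has bounded coefficients, and
\begin{gather}
f(x)\ge c\min(\norm x^2,1),\qquad|f(x)-P(x)|\le C\norm x^s\ \text{ for }\norm x\le c,\label{eq:Nf}\\
q\ge c\rho^{-d}\ \text{ on }B(0,c\rho),\qquad\int_{B(0,r)}q\le C(r/\rho)^d\ \text{ for }r>0.\label{eq:Nq}
\end{gather}
For $t\le c$, the set $\{f\le t^2\}$ lies between $B(0,ct)$ and $B(0,Ct)$. Hence
\begin{equation}\label{eq:cdf}
c(t/\rho)^d\le\bP\bigl(f(X^1)\le t^2\bigr)\le C(t/\rho)^d\qquad\text{for }0<t\le c\rho.
\end{equation}

Define
\[
r_j=\rho(j/n)^{1/d},\qquad k_*=(n/\rho^d)^{\frac{s-2}{2d+s-2}},\qquad k=\lfloor\gamma\min(k_*,n)\rfloor,
\]
where $\gamma$ is a small quantity of type $c$, fixed in Section~\ref{ss:taylor}. We have $j^2r_j^{s-2}=(j/k_*)^{(2d+s-2)/d}$. Thus
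\begin{equation}\label{eq:balance}
r_j^{s-2}\le\gamma^2j^{-2}\quad(j\le k),\qquad r_k\le\gamma^{1/d}\rho.
\end{equation}
The function $j\mapsto r_j/j^2$ is a negative power of $j$. It equals $\rho/n^2$ at $j=n$, and $(\rho^d/n)^\beta$ at $j=k_*$. Also $r_{k_*}=(\rho^d/n)^{2/(2d+s-2)}$. So, for some $\eta=\eta(d,s)>0$,
\begin{equation}\label{eq:sizes}
r_k/k^2\le C\Psi_n(\rho),\qquad k\ge n^\eta\ge\ell,\qquad r_k\le n^{-\eta}.
\end{equation}

\subsection{The Taylor polynomial is consistent}\label{ss:taylor}

The constants in this subsection do not depend on $\gamma$. By \eqref{eq:cdf}, we can choose $c_1$ and $C_1$ so that, for $j\le k$, the expected number of sample points with $f\le c_1r_j^2$ is at most $j/2$, and the expected number with $f\le C_1r_j^2$ is at least $2j$. These levels lie in the range of \eqref{eq:cdf} when $\gamma$ is small, by \eqref{eq:balance}. Let $E_1$ be the event
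\[
c_1r_j^2<f(X^{(j)})\le C_1r_j^2\quad\text{for all }\ell\le j\le k,\qquad f(X^{(1)})\le c_1r_\ell^2/2.
\]
Chernoff's inequality for the first condition, and \eqref{eq:cdf} for the second, give
\[
\bP(E_1^c)\le\sum_{j\ge\ell}2e^{-j/6}+e^{-c\ell}\le Ce^{-c\ell}.
\]

Work on $E_1$, and let $\ell\le j\le k$. For $i\le j$, \eqref{eq:Nf} and \eqref{eq:balance} give
\[
\norm{X^{(i)}}\le Cr_j,\qquad|f(X^{(i)})-P(X^{(i)})|\le Cr_j^s\le C_2\gamma^2r_j^2/j^2.
\]
Fix $\gamma$ so small that, in addition, $2C_2\gamma^2<c_1/4$ and the lower bound in \eqref{eq:Nq} holds on $B(0,2r_k)$. Then, for $i\le i'\le j$,
\[
P(X^{(i)})-P(X^{(i')})<\frac{c_1r_j^2}{4j^2},\qquad P(X^{(j)})-P(X^{(1)})\ge\frac{c_1r_j^2}4.
\]
So $P$ satisfies \eqref{eq:C2}. On $K_k$ we have $\norm{\nabla^2P-2I_d}\le Cr_k\to0$, which gives \eqref{eq:C1}. The degree of $P$ is at most $\lceil s\rceil-1\le m$. Hence, on $E_1$, we have $\hat k\ge k$, and the selected polynomial $p$ is $k$-consistent.

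\subsection{Consistent polynomials are almost radial}

We use a polynomial form of the Morse lemma. There is a polynomial map $\Phi$, with bounded degree and coefficients, such that near $0$,
\begin{equation}\label{eq:morse}
\Phi(u)=u+O(\norm u^2),\qquad P(\Phi(u))=\norm u^2+O(\norm u^{\lceil s\rceil}).
\end{equation}
To construct it, start from the identity and treat $j=3,\dots,\lceil s\rceil-1$ in turn. Suppose that $P\circ\Phi=\norm u^2+R(u)+O(\norm u^{j+1})$, with $R$ homogeneous of degree $j$. Compose $\Phi$ on the right with $u\mapsto u-\nabla R(u)/(2j)$. Euler's identity $\langle u,\nabla R(u)\rangle=jR(u)$ cancels $R$. The new terms have degree at least $j+1$, because $2j-2\ge j+1$.

Set $r=\sqrt{c_1}\,r_k/2$ and $\Phi_r(u)=\Phi(ru)/r$. Then $\Phi_r(0)=0$, $D\Phi_r(0)=I_d$, and $\Phi_r$ is within $Cr$ of the identity in $C^2(B)$. In particular, it is injective on $B$, with Jacobian at least $1/2$.

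If $X^i\in r\Phi_r(B)$, define $U^i\in B$ by $X^i=r\Phi_r(U^i)$. Otherwise let $U^i$ be a fixed point outside $B$. By \eqref{eq:Nq}, these variables satisfy the hypothesis of Lemma~\ref{lem:ties} with $\lambda=ck$. By \eqref{eq:Nf}, \eqref{eq:morse} and \eqref{eq:balance},
\begin{equation}\label{eq:round}
\bigl|f(X^i)/r^2-\norm{U^i}^2\bigr|\le Cr^{s-2}\le C_3k^{-2}\qquad\text{whenever }U^i\in B.
\end{equation}
Such a point has $f(X^i)\le2r^2<c_1r_k^2$. On $E_1$, it is therefore among the $k$ best.

Let $\Delta=C_4\tau/k^2$ with $C_4>2C_3$. Since $\tau\le\sqrt\ell$, \eqref{eq:sizes} gives $\Delta\le1/k\le n^{-\eta}$, so Lemma~\ref{lem:ties} applies. Let $E_2$ be its event for $D=m\deg\Phi$. For $C_4$ large enough,
\[
\bP(E_2^c)\le\tfrac12e^{-\tau}+e^{-n/6}.
\]

Work on $E_1\cap E_2$. Let $\tilde p(y)$ be the positive multiple of $p(ry)-p(0)$ with $\norm{\tilde p}_\infty=1$. Put $W=\tilde p\circ\Phi_r$, so that $\norm W_\infty\le C$.

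Suppose that $\norm{U^i}^2+\Delta\le\norm{U^j}^2\le1$. By \eqref{eq:round}, $f(X^i)<f(X^j)$, and both points are among the $k$ best. Condition \eqref{eq:C2} at level $k$ gives
\[
W(U^i)-W(U^j)\le k^{-2}\bigl[\tilde p(X^{(k)}/r)-\tilde p(X^{(1)}/r)\bigr]\le Ck^{-2}.
\]
The last step uses $\norm{X^{(1)}},\norm{X^{(k)}}\le Cr$ and $|\tilde p(y)|\le C(1+\norm y)^m$. Lemma~\ref{lem:ties} now yields $\norm{W-W^\circ}_\infty\le C\Delta$.

By invariance, $\nabla W^\circ(0)=0$ and $\nabla^2W^\circ(0)=bI_d$ for some real $b$. By the chain rule, $\nabla W(0)=\nabla\tilde p(0)$ and $\norm{\nabla^2W(0)-\nabla^2\tilde p(0)}\le C\norm{\nabla\tilde p(0)}$. All norms on polynomials of bounded degree are equivalent, so
\begin{equation}\label{eq:jet}
\norm{\nabla\tilde p(0)}\le C\Delta,\qquad\norm{\nabla^2\tilde p(0)-bI_d}\le C\Delta.
\end{equation}

\subsection{End of the proof}

Put $\nu=1/(4\sqrt d)$. Let $E_3$ be the event that each of the $2d$ balls $B(\pm e_j/2,\nu)$ contains a point $X^i/r$, where $(e_j)$ is the standard basis. By \eqref{eq:Nq}, $\bP(E_3^c)\le2de^{-ck}$. These points satisfy $f(X^i)\le2r^2$, so on $E_1$ they are among the $k$ best. In every unit direction, one of the points $X^i/r$ has projection at least $1/(2\sqrt d)-\nu=\nu$. Hence, on $E_1\cap E_2\cap E_3$,
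\[
B(0,\nu)\subset K_k/r\subset K_{\hat k}/r.
\]

By \eqref{eq:C1}, $0\preceq\nabla^2\tilde p\preceq2\nabla^2\tilde p(0)$ on $B(0,\nu)$. Equivalence of norms, Taylor's formula and \eqref{eq:jet} give
\[
1=\norm{\tilde p}_\infty\le C\sup_{B(0,\nu)}|\tilde p|\le C(\Delta+|b|).
\]
As $\Delta\le n^{-\eta}$, this forces $|b|\ge c$. Since $\nabla^2\tilde p(0)\succeq0$, \eqref{eq:jet} then shows that $b\ge c$ and $\nabla^2\tilde p(0)\succeq cI_d$. Applying \eqref{eq:C1} once more, we get $\nabla^2\tilde p\succeq cI_d$ on the whole convex set $K_{\hat k}/r$.

This set contains $0$, and $\hat y=\hat x/r$ minimizes $\tilde p$ over it. Therefore
\[
0=\tilde p(0)\ge\tilde p(\hat y)\ge-C\Delta\norm{\hat y}+c\norm{\hat y}^2.
\]
With \eqref{eq:sizes}, we conclude that
\[
\norm{\hat x}\le Cr\Delta\le C\tau r_k/k^2\le C\tau\Psi_n(\rho).
\]
The total failure probability is at most $\frac12e^{-\tau}+Ce^{-c\ell}$. This is at most $e^{-\tau}$, because $\tau\le\sqrt\ell$. Returning to the original variable changes only the constant.\qed

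\section{Proof of Theorem~\ref{th:adaptive}}\label{app:adaptive}

\paragraph{Part (i).} Suppose that $\norm{x_{t-1}-x^*}\le\rho:=\sigma_{t-1}\le1$. The density \eqref{eq:G} is at most $\rho^{-d}$ everywhere, and at least $(2\pi)^{-d/2}e^{-2}\rho^{-d}$ on $B(x^*,\rho)$. So Assumption~\ref{hyp:q} holds with some $\kappa=\kappa(d)$. Set $C_*=\kappa^{-C_0}$. By Theorem~\ref{th:basic}, applied conditionally on the past, $\norm{x_t-x^*}\le\sigma_t$ with probability at least $1-e^{-\tau}$.

Since $\Psi_n(\rho)\le n^{-\beta}$, we also have $\sigma_t\le1$ for $n\ge n_0$. The claim follows by induction, starting from $\norm{x_0-x^*}\le1$. The bound on $\sigma_T$ follows from \eqref{eq:psi}.

\paragraph{Part (ii).} Suppose that $\delta=\norm{x_{t-1}-x^*}\le1$, and put $\rho=\max(\delta,2^{-J_t})$. One component of \eqref{eq:M} has standard deviation in $[\rho,2\rho)$. Hence $q_t\ge c\rho^{-d}/(J_t+1)$ on $B(x^*,\rho)$, with $c=c(d)$.

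Next we bound $q_t$ on $B(x^*,\rho/2)$. A component with standard deviation $\sigma\ge\rho$ has density at most $\rho^{-d}$. A component with $\sigma<\rho$ exists only if $\rho=\delta$. Its density on this ball is then at most $\sigma^{-d}e^{-\rho^2/(8\sigma^2)}\le C\rho^{-d}$, with $C=C(d)$. This gives the mass bound of Assumption~\ref{hyp:q} for $r\le\rho/2$. For larger $r$, the bound is trivial once $\kappa\le2^{-d}$.

Thus, for $t\le T$ and $n$ large, Assumption~\ref{hyp:q} holds with $\kappa=(\log n)^{-2}$. Apply Theorem~\ref{th:basic} with $\tau=\log n$. With conditional probability at least $1-1/n$,
\[
\norm{x_t-x^*}\le(\log n)^{2C_0+1}\,\Psi_n\bigl(\max(\delta,n^{-2t})\bigr)\le1.
\]
Since $a_{t-1}\le2t$, the claim follows by induction from \eqref{eq:psi}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We move the minimizer of a sphere function $T$ times, by smaller and smaller random steps. The $t$-th step will be invisible in the ranking of the first $t$ generations. In this section, $C$ denotes constants depending only on $d$ and $s$.

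\subsection{The random objective}

Let $\gamma\in(0,1)$ be small, depending on $d,s,T$. Define
\[
\varepsilon_0=1/2,\qquad r_t=\Psi_n(\varepsilon_{t-1})^{1/(s-1)},\qquad\varepsilon_t=\gamma\Psi_n(\varepsilon_{t-1})=\gamma r_t^{s-1}\quad(t\ge1).
\]
By \eqref{eq:psi}, $\varepsilon_t$ is of exact order $n^{-a_t}$ for fixed $\gamma$. As $(a_t)$ is strictly increasing, the ratios $\varepsilon_t/\varepsilon_{t-1}$, $r_{t+1}/r_t$ and $\varepsilon_t/r_t$ tend to $0$ for $1\le t\le T$. Take $n$ so large that they are all at most $1/8$.

Let $\xi_0,\dots,\xi_T$ be independent, with $\xi_t$ uniform on $B(0,\varepsilon_t)$. Put $\theta_t=\xi_0+\dots+\xi_t$, which lies in $B$. Fix a $C^\infty$ function $\chi$ that is supported in $B$ and equals $1$ on $B(0,1/2)$. Set
\[
f_0(x)=\norm{x-\theta_0}^2,\qquad f_t=f_{t-1}+g_t,\qquad g_t(x)=-2\langle\xi_t,x-\theta_{t-1}\rangle\,\chi\Bigl(\frac{x-\theta_{t-1}}{r_t}\Bigr).
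\]
We have $B(\theta_t,2r_{t+1})\subset B(\theta_{t-1},r_t/2)$. Completing the square shows, by induction on $t$, that
\begin{equation}\label{eq:localsphere}
f_t(x)=f_t(\theta_t)+\norm{x-\theta_t}^2\qquad\text{on }B(\theta_t,2r_{t+1}).
\end{equation}

For $j\le\lceil s\rceil$, we have $\sup\norm{D^jg_t}\le C\varepsilon_tr_t^{1-j}=C\gamma r_t^{s-j}$. The case $j=2$ shows that $\nabla^2f_t\succeq I_d$ for all $t\le T$, if $\gamma$ is small. So $f_t$ is strongly convex, and its minimizer is $\theta_t$ by \eqref{eq:localsphere}. With $j=\lceil s\rceil-1$, the same bounds give
\[
\norm{D^jg_t(x+h)-D^jg_t(x)}\le C\gamma\min\bigl(r_t^{s-j},\ r_t^{s-j-1}\norm h\bigr)\le C\gamma\norm h^{s-j}.
\]
Taylor's formula at $\theta_T$ and \eqref{eq:localsphere} then yield
\[
\bigl|f_T(\theta_T+h)-f_T(\theta_T)-\norm h^2\bigr|\le CT\gamma\norm h^s.
\]
For small $\gamma$, the function $f_T$ therefore has all the properties required in the theorem, with $x^*=\theta_T$.

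\subsection{The perturbations are not seen}

Fix an algorithm, and extend it arbitrarily to inconsistent sequences of answers. Consider the \emph{auxiliary run}, in which the answers after generation $t$ are computed from $f_{t-1}$ instead of $f_T$. Let $S_t$ be the set of points chosen in its first $t$ generations, so that $|S_t|\le nT$. Let $F_t$ be the event that $f_T$ and $f_{t-1}$ disagree on some comparison within $S_t$. We claim that
\begin{equation}\label{eq:claim}
\bP(F_t)\le CT^2\sqrt\gamma.
\end{equation}

Write $\theta=\theta_{t-1}$, $\rho=\varepsilon_{t-1}$ and $r=r_t$. Condition on the seed and on $\xi_0,\dots,\xi_{t-2}$ (on the seed alone if $t=1$). Then $S_t$ is fixed, while $\theta$ is uniform on a ball of radius $\rho$.

The function $g=f_T-f_{t-1}$ is supported in $B(\theta,r)$ and is $C\varepsilon_t$-Lipschitz. Hence $|g|\le C\varepsilon_tr\le r^2$ for large $n$. Suppose that $f_T$ and $f_{t-1}$ disagree on a pair $x\ne y$. Then
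\[
|f_{t-1}(x)-f_{t-1}(y)|\le|g(x)-g(y)|,
\]
and one of the two points, say $x$, lies in $B(\theta,r)$. If $y$ were outside $B(\theta,2r)$, convexity and \eqref{eq:localsphere} would make the left side at least $3r^2$, which is impossible. So both points lie in $B(\theta,2r)$, and
\[
\bigl|\,\norm{x-\theta}^2-\norm{y-\theta}^2\bigr|\le C\varepsilon_t\norm{x-y}.
\]
The left side equals $2\norm{x-y}\operatorname{dist}(\theta,H_{xy})$, where $H_{xy}$ is the hyperplane bisecting $x$ and $y$. Thus, on $F_t$, there are distinct $x,y\in S_t$ with
\begin{equation}\label{eq:bad}
x,y\in B(\theta,2r),\qquad\operatorname{dist}(\theta,H_{xy})\le C\varepsilon_t.
\end{equation}

\paragraph{Case 1: $\Psi_n(\rho)=\rho/n^2$.} A given pair satisfies \eqref{eq:bad} with probability at most $C\varepsilon_t/\rho=C\gamma/n^2$. There are at most $(nT)^2$ pairs, and \eqref{eq:claim} follows.

\paragraph{Case 2: $\Psi_n(\rho)=(\rho^d/n)^\beta$.} Here $r=(\rho^d/n)^{2/(2d+s-2)}$. Put $k=n(r/\rho)^d=r^{-(s-2)/2}$, so that $\varepsilon_t=\gamma r/k^2$. Call $x\in S_t$ \emph{crowded} if $B(x,4r)$ contains more than $k/\sqrt\gamma$ points of $S_t$.

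If $B(\theta,2r)$ contains a crowded point, then $|S_t\cap B(\theta,6r)|>k/\sqrt\gamma$. This count has expectation at most $nT(6r/\rho)^d=6^dTk$. By Markov's inequality, the event has probability at most $6^dT\sqrt\gamma$.

It remains to treat the pairs with $x$ not crowded and $\norm{x-y}\le4r$. There are at most $nTk/\sqrt\gamma$ of them. For each one, \eqref{eq:bad} confines $\theta$ to the intersection of $B(x,2r)$ with a slab of width $C\varepsilon_t$. This has probability at most
\[
Cr^{d-1}\varepsilon_t/\rho^d=C\gamma/(kn).
\]
The sum over these pairs is at most $CT\sqrt\gamma$, which proves \eqref{eq:claim}.

\subsection{End of the proof}

Choose $\gamma$ so that $\sum_{t\le T}\bP(F_t)\le1/4$. If no $F_t$ occurs, then by induction on $t$ the auxiliary run coincides with the true run on $f_T$.

The output of the auxiliary run depends only on the seed and on $\xi_0,\dots,\xi_{T-1}$. Given these, $\theta_T$ is uniform on a ball of radius $\varepsilon_T$. Hence the true output satisfies
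\[
\bP\bigl(\norm{\hat x-\theta_T}\le\varepsilon_T/8\bigr)\le\frac14+8^{-d}\le\frac38.
\]
This probability is an average over $(\xi_0,\dots,\xi_T)$, so the same bound holds for at least one realization of $f_T$. Since $\varepsilon_T$ is of order $n^{-a_T}$, the theorem follows.\qed

\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}

Take $x_0=0$ and $x^*=\delta e$, with $\norm e=1$. Write $X^i=z_ie+Y_i$, with $Y_i\perp e$. Both $f(X^i)$ and $q(X^i)$ are functions of $(z_i,\norm{Y_i})$. Conditionally on all these pairs, the weights are fixed, and the $Y_i$ are independent and centered. The conditional mean squared error is therefore
\[
\Bigl(\delta-\sum_iw^iz_i\Bigr)^2+\sum_i(w^i)^2\norm{Y_i}^2\ \ge\ \frac{\delta^2}{1+\sum_iz_i^2/\norm{Y_i}^2},
\]
by the Cauchy--Schwarz inequality. The variables $z_i^2/\sigma^2$ and $\norm{Y_i}^2/\sigma^2$ are independent chi-squared variables with $1$ and $d-1$ degrees of freedom. Hence $\bE[z_i^2/\norm{Y_i}^2]=1/(d-3)$, and Jensen's inequality completes the proof.\qed

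\end{document}
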